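\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmplx}{\mathrm{cmplx}}
\newcommand{\dist}{\mathrm{dist}}

\title[Parametric complexity from entropy and widths]{The curse of parametric complexity from entropy and widths alone}
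\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neural operators are parametric approximations of maps between Banach spaces. Lanthaler and Stuart showed that smoothness of the map does not keep the number of parameters moderate: if the input set contains an infinite-dimensional hypercube with sides of order $j^{-\alpha}$, then some $r$-times Fr\'echet differentiable functional requires $\exp(c\epsilon^{-1/((\alpha+1+\delta)r)})$ parameters at accuracy $\epsilon$. They asked whether the hypercube can be replaced by an intrinsic measure of the size of the set.
Our first contribution is a positive answer for compact convex sets in arbitrary Banach spaces. Entropy numbers of order at least $n^{-\alpha}$, a weaker hypothesis, imply the stronger bound $\exp(c\epsilon^{-1/((\alpha+1)r-1)})$. Kolmogorov widths of order at least $n^{-\alpha}$ imply the bound $\exp(c\epsilon^{-1/((\alpha+1)r)})$. This characterizes the convex sets on which the curse occurs.
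Our second contribution is to show that both exponents are optimal under their hypotheses, for every $\alpha>0$ and $r\in\N$. The main step is a dimension-free approximation theorem: on the standard simplex, a function with $r$ derivatives bounded with respect to the maximum norm is within $O(k^{1-r})$ of a ReLU network of size $e^{O(k)}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper asks which compact sets of inputs make smooth operators expensive to approximate by neural operators. We have two aims: to derive exponential lower bounds from the entropy or the widths of the input set, and to show that the resulting exponents cannot be raised. Subsection \ref{ssec:context} places these results among earlier work, and Subsection \ref{ssec:org} is a guide to the paper.

\subsection{Context and Literature Review}
\label{ssec:context}

Architectures such as PCA-Net \cite{BHKS} and DeepONet \cite{LJPZK} take finitely many linear measurements of an input function and pass them to a neural network. So does the Fourier neural operator (FNO) \cite{FNO}, once it is discretized. Early limitations on the approximation of functionals were found by Mhaskar and Hahm \cite{MH}. A general obstruction for ReLU architectures, the \emph{curse of parametric complexity}, is due to Lanthaler and Stuart \cite[Thm.~2.11]{LS}. They assume that the compact input set $K$ contains a hypercube
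\begin{equation}
\label{eq:cube}
Q_\alpha=\Big\{A\sum_{j\ge1}j^{-\alpha}y_jv_j \;:\; y_j\in[0,1]\Big\},\qquad A>0,\quad\alpha>1,
\end{equation}
where the $v_j$ are unit vectors with a bounded bi-orthogonal sequence. For $r\in\N$ and $\delta>0$ they construct an $r$-times Fr\'echet differentiable functional whose approximation on $K$, to any small accuracy $\epsilon$, needs a network of size
\begin{equation}
\label{eq:LS}
\exp\big(c\,\epsilon^{-1/((\alpha+1+\delta)r)}\big).
\end{equation}
In \cite[Rem.~2.6]{LS} they ask whether the theorem can be formulated in terms of the Kolmogorov complexity of $K$, which we read as its metric entropy, or in terms of its Kolmogorov widths.

The later lower bounds for $r\ge2$ that we know of also rest on a coordinate structure. Kovachki, Lanthaler and Mhaskar \cite{KLM} bound sampling and continuous nonlinear widths from below by $(\log n)^{-(\alpha+1)r}$, for sets containing suitable cubes of every dimension. Weihs and Schaeffer \cite{WS} carry the hypercube framework over to families of operators. Jiao \cite{Jiao} treats smooth functionals on Hilbert space under coordinatewise decay conditions. Average-case results such as \cite{AGM,AMP,Liu} assume Gaussian or product measures on Hilbert space.

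The closest precedent for our hypothesis is Lanthaler's work on Lipschitz functionals \cite{L24}. There, metric entropy of order at least $\epsilon^{-1/\alpha}$ is shown to force $\exp(c\epsilon^{-1/\alpha})$ \emph{bits}. Two obstacles separate this from the question of \cite{LS}. First, Lipschitz bumps exist in every metric space, whereas smooth bumps often do not. The spaces $\ell^1$ and $C([0,1])$ have no Fr\'echet differentiable bump \cite{DGZ}, and $c_0$ has none with a Lipschitz derivative \cite{Wells}. Second, the cost in \cite{LS} allows arbitrary real weights and does not charge for the linear measurements. These can store any values at all on a linearly independent set.

Our first contribution, Theorem \ref{thm:main}, overcomes both obstacles for every compact convex set. Under the entropy hypothesis, the denominator $(\alpha+1+\delta)r$ in \eqref{eq:LS} becomes $(\alpha+1)r-1$. Under the width hypothesis it becomes $(\alpha+1)r$. Since $Q_\alpha$ satisfies the entropy hypothesis, we weaken the assumption of \cite[Thm.~2.11]{LS} and strengthen its conclusion. Corollary \ref{cor:char} shows that a polynomial lower bound on entropy numbers or widths is also necessary for the curse.

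Our second contribution, Theorem \ref{thm:sharp}, shows that neither exponent can be improved. Finite-dimensional intuition would suggest the denominator $\alpha r$ under the entropy hypothesis. The extra term $r-1$ turns out to be the exact price of smoothness in a general Banach space. To prove this we need an approximation method that does much better than Taylor expansion on a covering, and we construct one for simplices in $c_0$.

Several of our tools are borrowed. Lower bounds through the VC dimension follow Yarotsky \cite{Yar} and \cite{LS}. Smoothing a maximum of $N$ terms at the cost $(\log N)^{r-1}$ in the $r$-th derivative goes back to Bentkus \cite{Bentkus}; for the log-sum-exp form see \cite{CCK}. The triangular system behind the width bound is a classical device for comparing widths \cite{Pinkus}. The upper bound uses iterated Stein identities \cite{Barbour,Fathi}, the shift property of exponential noise familiar from differential privacy \cite{DMNS}, low-degree influences \cite{OD}, and sampling in the manner of Maurey and Barron \cite{Barron}.

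\subsection{Organization}
\label{ssec:org}

Section \ref{sec:lower} states the lower bounds and their consequences. Section \ref{sec:upper} treats optimality, and Section \ref{sec:concl} concludes. The main text gives the structure of the arguments. Complete proofs are in Appendices \ref{A:lower} and \ref{A:upper}.

\section{The Curse of Parametric Complexity on Convex Sets}
\label{sec:lower}

We fix the setting in Subsection \ref{ssec:setting}, state the main theorem in Subsection \ref{ssec:main}, and draw consequences in Subsection \ref{ssec:conseq}.

\subsection{Functionals, Networks and Input Sets}
\label{ssec:setting}

Let $\cX$ be a real Banach space. For $F:\cX\to\R$ we write $[F]_0=\sup|F|$ and $[F]_q=\sup_{u\in\cX}\|d^qF(u)\|$, where the norm is that of a $q$-linear form on $\cX$. For $r\in\N$, let $\cB^r(\cX)$ be the set of $r$-times Fr\'echet differentiable $F$ with $[F]_q\le1$ for $0\le q\le r$. We measure cost as in \cite[Def.~2.8]{LS}.

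\begin{definition}
A functional $\cS$ is \emph{of neural network-type} on $K\subset\cX$ if $\cS(u)=\Phi(\cL u)$ for $u\in K$, with $\cL:\cX\to\R^\ell$ linear and $\Phi$ a feedforward ReLU network. The size of $\Phi$ is its number of non-zero weights and biases, and $\cmplx(\cS)$ is the least size in such a representation. We write $\cC_r(K,\epsilon)$ for the least $W$ such that every $F\in\cB^r(\cX)$ is within $\epsilon$, uniformly on $K$, of some $\cS$ with $\cmplx(\cS)\le W$.
\end{definition}

The depth, the magnitude of the weights and the map $\cL$ are unrestricted, and all may depend on the target and on $\epsilon$. The \emph{entropy numbers} and \emph{Kolmogorov widths} of a compact set $K$ are
\begin{align*}
e_n(K)&=\inf\{\rho>0: K\text{ is covered by $2^n$ balls of radius }\rho\},\\
d_n(K)&=\inf_{\dim V\le n}\ \sup_{u\in K}\dist(u,V),
\end{align*}
where $V$ ranges over linear subspaces of $\cX$. A set is \emph{$\rho$-separated} if its points have mutual distance at least $\rho$.

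\subsection{Main Theorem on Entropy and Widths}
\label{ssec:main}

\begin{theorem}[Curse from Entropy or Widths]
\label{thm:main}
Let $K$ be a compact convex subset of a Banach space $\cX$, and let $r\in\N$, $\alpha>0$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\inf_{n\ge1}n^\alpha e_n(K)>0$, and $\beta:=(\alpha+1)r-1$;
\item[(b)] $\inf_{n\ge1}n^\alpha d_n(K)>0$, and $\beta:=(\alpha+1)r$.
\end{enumerate}
Then there are $\cS^\dagger\in\cB^r(\cX)$ and $c,\bar\epsilon>0$ such that, for every $\epsilon\le\bar\epsilon$ and every $\cS_\epsilon$ of neural network-type,
\[
\sup_{u\in K}|\cS^\dagger(u)-\cS_\epsilon(u)|\le\epsilon
\quad\Longrightarrow\quad
\cmplx(\cS_\epsilon)\ge\exp\big(c\,\epsilon^{-1/\beta}\big).
\]
\end{theorem}

The theorem rests on an estimate at a single scale, which needs no assumption on rates of decay.

\begin{proposition}[One Scale]
\label{prop:scale}
There are an absolute constant $n_0$ and a constant $c_r>0$, depending only on $r$, with the following property. Let $K\subset\cX$ be compact and convex, $n\ge n_0$ and $0<\rho\le1$. Suppose that
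\[
\text{(a) } \rho<e_n(K),\ \ \eta:=c_r\rho^rn^{1-r},
\qquad\text{or}\qquad
\text{(b) } \rho<d_n(K),\ \ \eta:=c_r\rho^rn^{-r}.
\]
Then there is $F\in C^\infty(\cX)$ with $[F]_q\le\rho^{r-q}$ for $0\le q\le r$, such that $\sup_K|F-\cS|\ge\eta$ whenever $\cmplx(\cS)\le2^{n/10}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main} (Sketch)]
In case (a), start from $2^n$ separated points of $K$. They may be linearly independent, so we select $D\approx2^{n/3}$ of them whose pairwise midpoints are again separated. This yields about $D^2/2$ points in dimension $D$. A small network cannot realize all labelings of these points, even with a free linear encoder. Every labeling is, however, realized by a min-max of affine functionals. Smoothing the minimum and the maximum costs only a factor $n^{r-1}$ in the $r$-th derivative.

In case (b), large widths produce an $n$-dimensional simplex in $K$ with a Euclidean image of large volume, and we place bumps on that image. This gives Proposition \ref{prop:scale}. Finally, convexity lets us put the functionals for $n=2^l$ in disjoint slabs, so that they can be added with no loss in the exponent. The full proof is in Appendices \ref{A:lemmas}--\ref{A:glue}.
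\end{proof}

\begin{remark}[Comparison with \cite{LS}]
The conclusion passes to any set containing $K$. The cube \eqref{eq:cube} is compact and convex. If its bi-orthogonal functionals have norm at most $M$, then the $2^{n+1}$ vertices spanned by its first $n+1$ edges are $AM^{-1}(n+1)^{-\alpha}$-separated. So (a) holds with the same $\alpha$, and Theorem \ref{thm:main} improves \eqref{eq:LS} for every set covered by \cite{LS}.

Our constants depend on $K$ because $\cS^\dagger$ is normalized; a large multiple of $\cS^\dagger$ admits $c=\bar\epsilon=1$. If the $r$-th derivative is also required to be continuous, the bound holds with $\epsilon\log(1/\epsilon)$ in place of $\epsilon$ (Appendix \ref{A:glue}), which still improves \eqref{eq:LS}.
\end{remark}

\begin{remark}[Convexity cannot be dropped]
Let $\one_j$ be the unit vectors of $c_0$, let $\sigma_j=(\log_2(j+1))^{-\alpha}$, and let $K=\{0\}\cup\{\sigma_j\one_j:j\in\N\}$. This compact set has $e_n(K)\ge\frac12(n+1)^{-\alpha}$. Yet any $F\in\cB^r(c_0)$ is within $\sigma_{N+1}$ on $K$ of
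\[
u\mapsto F(0)+\sum_{j\le N}\sigma_j^{-1}\big(F(\sigma_j\one_j)-F(0)\big)u_j,
\]
and this affine functional has complexity at most $2$ for every $N$.
\end{remark}

\subsection{Consequences and Examples}
\label{ssec:conseq}

The first consequence identifies the convex sets on which the curse occurs. Its proof is in Appendix \ref{A:char}.

\begin{corollary}
\label{cor:char}
For a compact convex set $K\subset\cX$ and $r\in\N$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cC_r(K,\epsilon)\ge\exp(c\epsilon^{-\gamma})$ for some $c,\gamma>0$ and all small $\epsilon$;
\item[(ii)] $\inf_nn^\alpha e_n(K)>0$ for some $\alpha>0$;
\item[(iii)] $\inf_nn^\alpha d_n(K)>0$ for some $\alpha>0$.
\end{enumerate}
In particular, whether (i) holds does not depend on $r$.
\end{corollary}

The passage from functionals to operators is that of \cite[Cor.~2.12]{LS}. An operator $\cS$ with values in a space of functions on $\Omega$ is of neural network-type if each functional $u\mapsto\cS(u)(y)$ is. Its complexity is the supremum of their complexities over $y\in\Omega$.

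\begin{corollary}
Let $\cY\ne\{0\}$ be a Banach space continuously embedded in $C(\Omega)$. Then Theorem \ref{thm:main} holds for operators $\cX\to\cY$, with the error measured in the norm of $\cY$.
\end{corollary}

\begin{proof}
Choose a unit vector $w\in\cY$ and a point $y$ with $w(y)\ne0$. If $\cS$ is an $\epsilon$-approximation of $u\mapsto\cS^\dagger(u)w$, then $\cS(\cdot)(y)/w(y)$ is a $C\epsilon$-approximation of $\cS^\dagger$.
\end{proof}

By \cite[Sects.~2.4--2.5]{LS}, these bounds transfer to the parameter counts of PCA-Net, DeepONet and NOMAD, and to the larger of the size and the resolution of a discretized FNO.

\begin{example}
Let $K$ be the closure in $C^s([0,1]^d)$ of the unit ball of $C^t([0,1]^d)$, for integers $t>s\ge0$. The classical construction with disjoint bumps \cite{KT} gives (a) with $\alpha=(t-s)/d$. Hence we may take $\beta=(1+\frac{t-s}{d})r-1$, whereas \cite[Ex.~2.17]{LS} requires $\beta>(2+\frac{t-s}{d})r$.

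The theorem applies equally to sets defined by shape constraints. The convex, $1$-Lipschitz functions on $[0,1]^d$ that are bounded by one have $e_n\asymp n^{-2/d}$ in $C([0,1]^d)$ \cite{Bron}, which gives $\beta=(1+\frac2d)r-1$.
\end{example}

\section{Optimality of the Exponents}
\label{sec:upper}

Theorem \ref{thm:main} asserts a lower bound for all sets in a class and at all small accuracies. We now show that no larger exponent has this property. Subsection \ref{ssec:sharp} states the result, and Subsection \ref{ssec:simplex} describes the approximation theorem behind it.

\subsection{The Exponents Cannot Be Raised}
\label{ssec:sharp}

Let $\sigma=(\sigma_j)$ be a sequence in $(0,1]$ that is either finite or tends to zero. The weighted simplex
\[
\Delta_\sigma=\Big\{x: x_j\ge0,\ \sum_jx_j/\sigma_j\le1\Big\}
\]
is a compact convex subset of $\ell^\infty_N=(\R^N,\|\cdot\|_\infty)$ or of $c_0$, respectively.

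\begin{theorem}[Optimality]
\label{thm:sharp}
Let $r\in\N$, $\alpha>0$ and $\beta=(\alpha+1)r-1$.
\begin{enumerate}
\item[(i)] If $\alpha\le1/r$ and $\sigma_j=(\log_2(j+1))^{-\alpha}$, then $K=\Delta_\sigma\subset c_0$ satisfies hypothesis (a), and for all small $\epsilon$,
\[
c\,\epsilon^{-1/\beta}\le\log\cC_r(K,\epsilon)\le C\epsilon^{-1/\beta}.
\]
\item[(ii)] For every $\alpha$ there is a compact convex $K\subset c_0$ satisfying (a) such that, along a sequence $\epsilon\to0$,
\[
\log\cC_r(K,\epsilon)\le C\epsilon^{-1/\beta}\log(1/\epsilon).
\]
\item[(iii)] For every $\alpha$ and $\delta\in(0,1)$ there are $p<\infty$ and a compact convex $K\subset\ell^p$ satisfying (b) such that, along a sequence $\epsilon\to0$,
\[
\log\cC_r(K,\epsilon)\le\epsilon^{-1/((\alpha+1)r-\delta)}.
\]
\end{enumerate}
\end{theorem}

The upper bounds hold for all of $\cB^r(\cX)$ at once. So the exponents in Theorem \ref{thm:main} cannot be raised even if the hard functional is allowed to depend on $\epsilon$. The proof is in Appendix \ref{A:sharp}.

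\subsection{Dimension-Free Approximation on Simplices}
\label{ssec:simplex}

\begin{proposition}
\label{prop:simplex}
Let $\cX=\ell^\infty_N$ or $c_0$, let $\sigma$ be as above, and let $F\in\cB^r(\cX)$. For every $k\in\N$ there is a ReLU network $\Psi$ of size at most $e^{Ck}$, acting on finitely many coordinates, with
\[
\sup_{\Delta_\sigma}|F-\Psi|\le Ck^{-r}\sup_j\big(\sigma_j^r\min\{k,\log_2(j+1)\}\big)+Ce^{-k}.
\]
The constant $C$ depends only on $r$.
\end{proposition}

For the standard simplex the error is $O(k^{1-r})$ in every dimension, although the $N+1$ vertices are $1$-separated. Proposition \ref{prop:scale}(a) shows that this order is attained when $\log N$ is at least a large multiple of $k$. Thus the factor $n^{1-r}$ in that proposition is sharp at every scale.

\begin{proof}[Proof of Proposition \ref{prop:simplex} (Sketch)]
Add independent, truncated exponential noise $\xi_j$ of scale $\sigma_j/k$ to each coordinate. In high dimension $\|\xi\|_\infty$ is not small, so Taylor's formula is of no use. Instead we integrate by parts $r-1$ times in each coordinate separately, and gain a factor $1/k$ each time. The remainders can be summed because a multilinear form on $\ell^\infty_N$ has a summable diagonal. This represents $F(x)$, up to the stated error, as $\E g(x+\xi)$ with $g$ bounded.

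A shift by $x\in\Delta_\sigma$ increases the density of the noise by a factor of at most $e^k$, apart from a negligible event. It follows that only $e^{O(k)}$ coordinates matter, and that $e^{O(k)}$ samples of the noise serve for all $x$. The full proof is in Appendix \ref{A:simplex}.
\end{proof}

\begin{remark}
For $\alpha<1/r$, the rate in Theorem \ref{thm:sharp}(i) cannot be detected by mapping $K$ linearly to a Hilbert space and placing disjoint bumps there. Indeed, a Hilbert-valued contraction $T$ on $c_0$ satisfies $\sum_j\|T\one_j\|^2\le1$, by averaging over signs. After reordering, $\|T\one_j\|\le j^{-1/2}$, and the convex hull of such a sequence has entropy numbers $O(1/n)$ \cite{BP}. Disjoint bumps of equal radius at $2^n$ points of $TK$ therefore have height $O(n^{-r})$, which is smaller than the true order $n^{-\beta}$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

On convex input sets, the curse of parametric complexity occurs exactly when the entropy numbers, or equivalently the Kolmogorov widths, obey a polynomial lower bound. We have determined the largest exponent that each of these two hypotheses guarantees at all small accuracies. This answers the question of \cite{LS} for convex sets. Without convexity, entropy alone gives no lower bound.

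Our exponents are optimal for the hypotheses, and we do not claim that they are optimal for each individual set. Also, for $\alpha>1/r$ in case (a), and in case (b), our extremal sets approach the lower bound only along a sequence of accuracies. We have not determined the best exponent in these cases if the lower bound is itself required only along a sequence.

\appendix

\section{Proofs of the Lower Bounds}
\label{A:lower}

Fix a smooth $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,\frac14]$ and $\psi=0$ on $[\frac34,\infty)$.

\subsection{Counting and Smooth Interpolation}
\label{A:lemmas}

We use the following result of Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM}. A ReLU architecture on a directed acyclic graph, with $P$ real parameters, $U$ units and a thresholded output, has VC dimension at most $CPU$, with $C$ absolute.

\begin{lemma}
\label{lem:count}
There is an absolute constant $C_0$ such that the following holds for $D,W\in\N$. If a finite set $Z\subset K$ lies in an affine subspace of dimension at most $D$ and $|Z|>C_0DW^3$, then some $I\subset Z$ is not of the form $\{z\in Z:\cS(z)>t\}$ with $t\in\R$ and $\cmplx(\cS)\le W$.
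\end{lemma}

\begin{proof}
Let $\cS=\Phi\circ\cL$ with $\Phi$ of size at most $W$. At most $W$ hidden units of $\Phi$ have a non-zero incoming weight or bias, and the others output zero. In affine coordinates on the subspace, $\cL$ is affine and can be absorbed into the first layer. Hence $\cS-t$ is computed on $Z$ by one fixed architecture. It has $D$ inputs, $W$ ordered ReLU units and an affine output unit, each fed by all inputs and all earlier units. Here $U=W+1$ and $P\le(W+1)(D+W+1)$. Its VC dimension is at most $C_0DW^3$, so it does not shatter $Z$.
\end{proof}

Note that $I\ne\emptyset$. Moreover, if $F=2\eta$ on $I$ and $F=0$ on $Z\setminus I$, then taking $t=\eta$ gives
\begin{equation}
\label{eq:gap}
\sup_K|F-\cS|\ge\eta\qquad\text{whenever }\cmplx(\cS)\le W.
\end{equation}

\begin{lemma}
\label{lem:interp}
Let $z_1,\dots,z_N\in\cX$ be $\rho$-separated, $N\ge2$, and let $I\subset\{1,\dots,N\}$ be non-empty. There is a smooth $G:\cX\to[0,1]$ with $G(z_i)=1$ for $i\in I$, $G(z_i)=0$ for $i\notin I$, and
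\[
[G]_q\le C_q\,\rho^{-q}(\log N)^{q-1}\qquad(q\ge1),
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
For $i\in I$ and $j\ne i$, choose $\phi_{ij}\in\cX^*$ of norm one with $\phi_{ij}(z_j-z_i)\ge\rho$. Set $a_{ij}(u)=\rho^{-1}\phi_{ij}(u-z_i)$. The function $\min_{i\in I}\max_{j\ne i}a_{ij}$ is at most $0$ at the points indexed by $I$, and at least $1$ at the other points.

Let $\Lambda(y)=\log\sum_je^{y_j}$, on vectors with at most $N$ entries. Then $0\le\Lambda(y)-\max_jy_j\le\log N$. The derivative $d^q\Lambda(y)[v^1,\dots,v^q]$ is the joint cumulant of $v^1,\dots,v^q$ under the probability weights proportional to $e^{y_j}$. It is therefore bounded by $C_q\prod_i\|v^i\|_\infty$, independently of $N$. On arrays $y=(y_{ij})$ define
\[
\Gamma(y)=-\Lambda\big((-\Lambda(y_{i\,\cdot}))_{i\in I}\big).
\]
Then $|\Gamma(y)-\min_i\max_jy_{ij}|\le\log N$. By the chain rule, with the maximum norm on every space, $[\Gamma]_q\le C_q$ for $q\ge1$.

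Put $L=4\log N\ge1$ and $H(u)=L^{-1}\Gamma(La(u))$. Then $H(z_i)\le\frac14$ for $i\in I$, $H(z_i)\ge\frac34$ for $i\notin I$, and $[H]_q\le C_qL^{q-1}\rho^{-q}$. Take $G=\psi\circ H$. In Fa\`a di Bruno's formula for $d^qG$, a term containing $s\ge1$ factors that are derivatives of $H$ is bounded by $C_qL^{q-s}\rho^{-q}$. The claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:scale}}

Let $W=\lfloor2^{n/10}\rfloor$.

\medskip\noindent\textbf{Case (a).}
Since $\rho<e_n(K)$, a maximal $\rho$-separated set $Y\subset K$ has more than $2^n$ points. Let $D=\lceil2^{n/3}\rceil$. We choose $x_1,\dots,x_D\in Y$ as in the greedy construction of a Sidon set. Given $x_1,\dots,x_s$ with $s<D$, take $x_{s+1}\in Y$ at distance at least $\rho/2$ from all the points
\[
x_i+x_j-x_l,\qquad i,j,l\le s.
\]
This is possible because $s^3<2^n$ and an open ball of radius $\rho/2$ contains at most one point of $Y$. The choice $j=l$ shows that the selected points are distinct.

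Let $Z=\{\frac12(x_i+x_j):i<j\}$, which lies in $K$ by convexity. Midpoints of two different pairs with a common index are at least $\rho/2$ apart. Midpoints of disjoint pairs are at least $\rho/4$ apart, by the condition imposed on the point with the largest of the four indices. So $Z$ is $\rho/4$-separated, has $N=D(D-1)/2$ points, and lies in an affine subspace of dimension at most $D$.

Since $W^3\le2^{3n/10}$, we have $N>C_0DW^3$ and $\log N\le n$ for $n\ge n_0$. Take $I$ from Lemma \ref{lem:count} and $G$ from Lemma \ref{lem:interp}, and let $F=2\eta G$. Then $[F]_0\le2c_r\rho^r$, and $[F]_q\le Cc_r\rho^{r-q}n^{q-r}$ for $1\le q\le r$, with $C=C(r)$. For small $c_r$ these are the required bounds, and \eqref{eq:gap} completes this case.

\medskip\noindent\textbf{Case (b).}
Fix $x_0\in K$. Since $\rho<d_n(K)$, we can choose $x_1,\dots,x_n\in K$ successively so that $x_j$ has distance more than $\rho$ from $\mathrm{span}\{x_0,\dots,x_{j-1}\}$. By the Hahn--Banach theorem there is $\phi_j\in\cX^*$ of norm one that vanishes on this span and has $\phi_j(x_j)>\rho$.

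Give $\R^n$ the Hilbert norm $|y|_*=(n^{-1}\sum_jy_j^2)^{1/2}$. Its unit ball has volume at most $(2\pi e)^{n/2}\le5^n$, and $T=(\phi_1,\dots,\phi_n):\cX\to\R^n$ is a contraction. Let $\Sigma\subset K$ be the convex hull of $x_0,\dots,x_n$. Since $Tx_0=0$ and the matrix $(\phi_j(x_i))_{i,j=1}^n$ is triangular,
\[
\mathrm{vol}(T\Sigma)\ge\rho^n/n!\ge(\rho/n)^n.
\]
Put $\rho'=\rho/(10n)$. Comparing volumes, a maximal $\rho'$-separated subset of $T\Sigma$ has at least $2^n$ points. Let $Z\subset\Sigma$ consist of one preimage of each. For $n\ge n_0$ we have $|Z|>C_0nW^3$, and Lemma \ref{lem:count} gives $I\subset Z$. Define
\[
F(u)=2\eta\sum_{z\in I}\psi\big(4|T(u-z)|_*^2/\rho'^2\big).
\]
The summands have disjoint supports, and the derivatives of $y\mapsto\psi(4|y|_*^2)$ are bounded independently of $n$. Hence $[F]_q\le Cc_r(\rho/n)^{r-q}\le\rho^{r-q}$ for small $c_r$. Again \eqref{eq:gap} applies. \qed

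\subsection{Proof of Theorem \ref{thm:main}}
\label{A:glue}

Constants may now depend on $K$, $\alpha$ and $r$.

\medskip\noindent\textbf{Step 1: (Parallel slices of $K$)}
Since $K$ is convex and not a point, there are $u_0$ and $v\ne0$ with $u_0\pm v\in K$. Choose $\phi\in\cX^*$ with $\phi(v)=1$. Put $t(u)=\phi(u-u_0)$, $R=\sup_K|t|$ and $\theta=1/(2+2R)$. For $l\ge2$ define the compact convex set
\[
K_l=\big\{u_0+\theta\big(u-u_0-t(u)v\big)+v/l\;:\;u\in K\big\}.
\]
On $K_l$ we have $t=1/l$. The displayed point equals $\theta u+(1-\theta)(u_0+sv)$, where
\[
|s|=\frac{|1/l-\theta t(u)|}{1-\theta}\le\frac{1/2+\theta R}{1-\theta}=1.
\]
So $K_l\subset K$. Conversely, $K$ is contained in a translate of $\theta^{-1}K_l+[-R,R]v$. Therefore
\[
e_{2n}(K)\le\theta^{-1}e_n(K_l)+2^{-n}R\|v\|,
\qquad
d_{n+2}(K)\le\theta^{-1}d_n(K_l).
\]
It follows that, for some $c_1>0$ and all $l\ge l_0$, Proposition \ref{prop:scale} applies to $K_l$ with $n=2^l$ and $\rho=\rho_l:=c_12^{-\alpha l}$. In both cases it gives a smooth $F_l$ with $[F_l]_q\le\rho_l^{r-q}$ for $q\le r$, and
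\begin{equation}
\label{eq:Fl}
\sup_{K_l}|F_l-\cS|\ge c_22^{-\beta l}\qquad\text{whenever }\cmplx(\cS)\le2^{2^l/10}.
\end{equation}

\medskip\noindent\textbf{Step 2: (Construction of $\cS^\dagger$)}
Let $\chi_l(u)=\psi\big(64\,l^4(t(u)-1/l)^2\big)$. This function equals one on $K_l$, is supported in the slab $|t-1/l|\le1/(8l^2)$, and has $[\chi_l]_q\le Cl^{2q}$. The slabs are disjoint, because $1/l-1/(l+1)\ge1/(2l^2)$. Increase $l_0$ so that $l^2\rho_l\le1$ for $l\ge l_0$. The product rule then gives $[\chi_lF_l]_q\le C_1\rho_l^{r-q}$ for $q\le r$. Set
\[
\cS^\dagger=C_1^{-1}\sum_{l\ge l_0}\chi_lF_l.
\]

Off the hyperplane $\{t=0\}$ the sum is locally finite, and its derivatives of order at most $r$ are bounded by one. For $q<r$ we have $\|d^q\cS^\dagger\|\le\rho_l$ on the $l$-th slab, where $t\ge1/(2l)$. Since $l\rho_l\to0$, this shows that $\|d^q\cS^\dagger(u)\|=o(|t(u)|)$ uniformly as $t(u)\to0$, $t(u)\ne0$. Now $\cS^\dagger$ vanishes on the hyperplane. By induction on $q$, its Fr\'echet derivatives up to order $r$ exist there and vanish. Thus $\cS^\dagger\in\cB^r(\cX)$.

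\medskip\noindent\textbf{Step 3: (Conclusion)}
For small $\epsilon$, let $l\ge l_0$ be the largest integer with $C_1^{-1}c_22^{-\beta l}>\epsilon$. Then $2^l\ge c\epsilon^{-1/\beta}$. On $K_l$ we have $\cS^\dagger=C_1^{-1}F_l$. Rescaling a functional does not change its complexity, so \eqref{eq:Fl} gives $\cmplx(\cS_\epsilon)>2^{2^l/10}$. This proves the theorem. \qed

\medskip
If the $l$-th summand is multiplied by $1/l$, then $d^r\cS^\dagger$ is continuous on the hyperplane as well. Step 3 then gives $2^l\ge c(\epsilon\log(1/\epsilon))^{-1/\beta}$.

\subsection{Proof of Corollary \ref{cor:char}}
\label{A:char}

Here and in Appendix \ref{A:upper}, network sizes matter only up to a fixed power. We use two elementary facts.
\begin{enumerate}
\item[(N1)] A computation with $s$ inputs and operations in total, each operation an affine combination, a maximum or a minimum of two values, is realized by a ReLU network of size $O(s^2)$. One uses $\max\{x,y\}=x+(y-x)_+$ and carries values between layers by $x=x_+-(-x)_+$.
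\item[(N2)] A function of a fixed number of variables on a cube of side $R$, with a fixed H\"older exponent and H\"older constant $L$, is approximated to accuracy $\eta$ by a network of size polynomial in $L$, $R$ and $1/\eta$. One uses piecewise linear interpolation.
\end{enumerate}

(i)$\Rightarrow$(ii). If $e_n(K)<\eta$, then $K$ has a $2\eta$-net $z_1,\dots,z_N\in K$ with $N\le2^n$. Choose $\phi_{ij}\in\cX^*$ of norm at most one with $\phi_{ij}(z_j-z_i)=\|z_j-z_i\|$. For $F\in\cB^r(\cX)$ let
\[
\cS(u)=\min_i\Big(F(z_i)+\max_j\phi_{ij}(u-z_i)\Big).
\]
Both $F$ and $\cS$ are $1$-Lipschitz, and they agree on the net. By (N1), $\cC_r(K,4\eta)\le2^{Cn}$. For small $\eta$, (i) then forces $\eta\ge cn^{-1/\gamma}$, which gives (ii).

(ii)$\Rightarrow$(iii). Suppose that $d_n(K)<\eta:=n^{-\alpha-1}$. Then $K$ is within $\eta$ of a ball of bounded radius in an $n$-dimensional space, so it is covered by $(C/\eta)^n$ balls of radius $2\eta$. By (ii), $c(n\log n)^{-\alpha}\le2n^{-\alpha-1}$, which fails for large $n$. Hence (iii) holds with $\alpha+1$.

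(iii)$\Rightarrow$(i) is Theorem \ref{thm:main}(b). \qed

\section{Proofs of the Upper Bounds}
\label{A:upper}

\subsection{Proof of Proposition \ref{prop:simplex}}
\label{A:simplex}

All constants depend only on $r$. If $\cX=c_0$, discard the coordinates beyond an index $N$ after which $\sigma_j\le e^{-k}$. This changes $F$ by at most $e^{-k}$ on $\Delta_\sigma$. Mollification on $\R^N$ preserves the bounds on the derivatives and changes the function arbitrarily little. So we may assume that $F\in C^\infty(\R^N)$.

Let $\zeta_1,\dots,\zeta_N$ be independent, with density $e^{-t}/(1-e^{-3k})$ on $[0,3k]$. Put
\[
\xi_j=\frac{\sigma_j\zeta_j}{k},\qquad
h=\frac{\max_j\sigma_j}{k},\qquad
\Theta=k^{-r}\,\E\max_j\sigma_j^r(1+\zeta_j).
\]
Note that $h^r\le\Theta$. The variable $Y=\max_j(\zeta_j-2\log(j+1))_+$ has mean at most $\sum_j(j+1)^{-2}\le1$, and $\zeta_j\le\min\{3k,2\log(j+1)\}+Y$. Hence
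\[
\Theta\le Ck^{-r}\max_j\big(\sigma_j^r\min\{k,\log_2(j+1)\}\big).
\]
It therefore suffices to achieve the error $C(\Theta+e^{-k})$.

\medskip\noindent\textbf{Step 1: (Diagonal derivatives)}
Let $f$ be smooth with $[f]_q<\infty$ for $q\le r$, and let $1\le m\le r$. Take independent uniform vectors $\omega^1,\dots,\omega^{m-1}\in\{-1,1\}^N$, and let $\omega^m$ be their entrywise product (all ones if $m=1$). Then $\E[\omega^1_{j_1}\cdots\omega^m_{j_m}]$ equals one if $j_1=\dots=j_m$, and zero otherwise. With entrywise products of vectors, this gives
\begin{equation}
\label{eq:diag}
\sum_jb^1_j\cdots b^m_j\,\partial_j^mf(x)=\E\,d^mf(x)[b^1\omega^1,\dots,b^m\omega^m]
\qquad(b^1,\dots,b^m\in\R^N).
\end{equation}
Choosing sign vectors for the $b^i$, we obtain
\begin{equation}
\label{eq:trace}
\sum_j|\partial_j^rf(x)|\le[f]_r.
\end{equation}

For $m<r$ let $D_m=\sum_j(\sigma_j/k)^m\partial_j^m$. We replace $D_m$ by a difference operator. Fix $\lambda_0,\dots,\lambda_{r-1}$ such that $\sum_i\lambda_iP(i)=P'(0)$ for all univariate polynomials $P$ of degree less than $r$. Put $\delta_zf=\sum_i\lambda_if(\cdot+iz)$, and define
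\[
B_m=\E\,\delta_{z^1}\cdots\delta_{z^m},\qquad z^i=\sigma\omega^i/k.
\]
Thus $B_m$ is convolution with a signed measure of total mass zero and total variation at most $C$, supported in $\|z\|_\infty\le r^2h$. By \eqref{eq:diag}, it agrees with $D_m$ on polynomials of degree less than $r$. Subtracting the Taylor polynomial of $f$ at the point of evaluation gives
\begin{equation}
\label{eq:BD}
[D_mf-B_mf]_0\le Ch^r[f]_r.
\end{equation}
The properties of the measure also give
\begin{equation}
\label{eq:Bbounds}
[B_mf]_q\le C[f]_q\quad(q\le r),\qquad [B_mf]_q\le Ch[f]_{q+1}\quad(q<r).
\end{equation}

\medskip\noindent\textbf{Step 2: (Representation as an average)}
On $[0,3k]$ define recursively
\[
\tau_1(t)=t,\qquad \mu_m=\E\tau_m(\zeta_1),\qquad
\tau_{m+1}(t)=\int_t^{3k}(\tau_m(s)-\mu_m)e^{t-s}\,ds.
\]
Since $\E\zeta_1\le1$, induction gives $|\tau_m(t)|\le4^{m-1}(1+t)$ and $|\mu_m|\le2\cdot4^{m-1}$. The function $\tau_{m+1}(t)e^{-t}$ vanishes at both endpoints. Integration by parts therefore yields, for smooth $\varphi$,
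\begin{equation}
\label{eq:stein}
\E[\tau_m(\zeta_j)\varphi(\zeta_j)]=\mu_m\E\varphi(\zeta_j)+\E[\tau_{m+1}(\zeta_j)\varphi'(\zeta_j)].
\end{equation}

Let $A_sf(x)=\E f(x+s\xi)$ for $0\le s\le1$. Its derivative in $s$ is $\sum_j(\sigma_j/k)\E[\zeta_j\partial_jf(x+s\xi)]$. Apply \eqref{eq:stein} $r-1$ times to the $j$-th term, conditionally on the other coordinates. The result is
\[
\frac{d}{ds}A_sf(x)=\sum_{m=1}^{r-1}\mu_ms^{m-1}A_sD_mf(x)
+\frac{s^{r-1}}{k^r}\,\E\sum_j\sigma_j^r\tau_r(\zeta_j)\,\partial_j^rf(x+s\xi).
\]
All derivatives in the last sum are evaluated at the same point. By \eqref{eq:trace}, the last term is at most $C\Theta[f]_r$ in absolute value. Define
\[
B=\sum_{m=1}^{r-1}\mu_m\int_0^1s^{m-1}A_sB_m\,ds,
\]
with $B=0$ if $r=1$. This operator also satisfies \eqref{eq:Bbounds}. Integrating over $s$ and using \eqref{eq:BD}, we find
\[
[A_1f-(I+B)f]_0\le C\Theta[f]_r.
\]
We apply this to $g=\sum_{i=0}^{r-1}(-B)^iF$. By \eqref{eq:Bbounds}, $[g]_q\le C$ for $q\le r$, and $[B^rF]_0\le Ch^r$. Since $(I+B)g=F-(-B)^rF$, we conclude that
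\begin{equation}
\label{eq:avg}
\sup_x|F(x)-\E g(x+\xi)|\le C\Theta,\qquad [g]_0\le C.
\end{equation}

\medskip\noindent\textbf{Step 3: (Change of measure)}
For $x\in\Delta_\sigma$ write $a=a(x)$, $a_j=kx_j/\sigma_j$. Then $a\ge0$ and $\|a\|_1\le k$. Define
\[
w_x=e^{\|a\|_1}\,\one\{\zeta_j\ge a_j\text{ for all }j\},\qquad G(x)=\E[g(\xi)w_x].
\]
Let $\mathcal E$ be the event that $a_j+\zeta_j\le3k$ for all $j$. Translating the variable of integration shows that $G(x)=\E[g(x+\xi)\one_{\mathcal E}]$ and $\E w_x=\mathbb P(\mathcal E)$. The density of $\zeta_j$ is at most $2e^{-2k}$ on $[2k,3k]$, so $\mathbb P(\mathcal E^c)\le2e^{-2k}\|a\|_1\le e^{-k}$. Together with \eqref{eq:avg}, this gives, for all $x\in\Delta_\sigma$,
\begin{equation}
\label{eq:FG}
|F(x)-G(x)|\le C(\Theta+e^{-k}),\qquad 1-e^{-k}\le\E w_x\le1,\qquad 0\le w_x\le e^k.
\end{equation}

\medskip\noindent\textbf{Step 4: (Few coordinates matter)}
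For $S\subset\{1,\dots,N\}$, let $\E_S$ denote conditional expectation given $(\zeta_j)_{j\in S}$. The Hoeffding decomposition \cite[Sect.~8.3]{OD} writes $g(\xi)=\sum_Tg_T$, where the $g_T$ are orthogonal in $L^2$ and $\E_Sg(\xi)=\sum_{T\subset S}g_T$. Set
\[
\iota_j=\sum_{T\ni j,\ |T|\le e^k}\|g_T\|_{L^2}^2,\qquad J=\{j:\iota_j>e^{-5k}\}.
\]
Since $\sum_j\iota_j\le e^k[g]_0^2$, we have $|J|\le Ce^{6k}$. Write $x_J$ for the vector $x$ with its coordinates outside $J$ set to zero.

Suppose first that the support $S$ of $x\in\Delta_\sigma$ has at most $e^k$ elements. Then
\[
\|\E_Sg(\xi)-\E_{S\cap J}g(\xi)\|_{L^2}^2\le\sum_{j\in S\setminus J}\iota_j\le e^{-4k}.
\]
Moreover $w_x=w_{x_J}w_{x-x_J}$, and the two factors depend only on the coordinates in $S\cap J$ and in $S\setminus J$, respectively. Therefore
\[
G(x)=\E[w_x\,\E_Sg(\xi)],\qquad \E[w_x\,\E_{S\cap J}g(\xi)]=G(x_J)\,\E w_{x-x_J}.
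\]
By \eqref{eq:FG} and $|G|\le[g]_0$, it follows that $|G(x)-G(x_J)|\le Ce^{-k}$.

For general $x\in\Delta_\sigma$, let $\bar x$ be obtained by deleting the coordinates with $x_j/\sigma_j<e^{-k}$. Then $\bar x$ has at most $e^k$ non-zero entries, and $\|x-\bar x\|_\infty\le e^{-k}$. Recall that $F$ is $1$-Lipschitz. Consecutive terms of the list
\[
F(x),\quad F(\bar x),\quad G(\bar x),\quad G(\bar x_J),\quad F(\bar x_J),\quad F(x_J),\quad G(x_J)
\]
thus differ by at most $C(\Theta+e^{-k})$. It remains to approximate $G(x_J)$.

\medskip\noindent\textbf{Step 5: (The network)}
If $J=\emptyset$, a constant suffices. Otherwise regard $a$ as an element of $[0,k]^J$, so that
\[
G(x_J)=e^{\|a\|_1}H(a),\qquad H(a)=\E\big[g(\xi)\one\{\zeta_j\ge a_j\text{ for }j\in J\}\big].
\]
Put $\kappa=e^{-2k}$ and $\nu=\kappa/|J|$, and let
\[
R(a,\zeta)=\min\Big\{1,\max\Big\{0,\ \nu^{-1}\min_{j\in J}(\zeta_j-a_j)\Big\}\Big\}.
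\]
This differs from the indicator only if $\zeta_j\in[a_j,a_j+\nu]$ for some $j\in J$, an event of probability at most $2\kappa$. It is $\nu^{-1}$-Lipschitz in $a$ for the maximum norm.

The cube $[0,k]^J$ has a $\nu\kappa$-net whose cardinality has logarithm at most $e^{Ck}$. By Hoeffding's inequality and a union bound over this net, there are $M\le e^{Ck}$ samples $\zeta^{(i)}$, with corresponding $\xi^{(i)}$, such that
\[
\widehat H(a)=\frac1M\sum_{i=1}^Mg(\xi^{(i)})R(a,\zeta^{(i)})
\quad\text{satisfies}\quad
\sup_{[0,k]^J}|H-\widehat H|\le C\kappa.
\]
Since $\|a\|_1\le k$ for $x\in\Delta_\sigma$, we get $|G(x_J)-e^{\|a\|_1}\widehat H(a)|\le Ce^{-k}$.

By (N1), the map $x\mapsto(\sum_{j\in J}a_j,\widehat H(a))$ is a network of size $e^{Ck}$. It sends $\Delta_\sigma$ into $[0,k]\times[-C,C]$. By (N2), the function $(t,y)\mapsto e^ty$ is approximated there, to accuracy $e^{-k}$, by a network of size $e^{Ck}$. The composition is the required $\Psi$. \qed

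\subsection{Proof of Theorem \ref{thm:sharp}}
\label{A:sharp}

Constants may depend on $\alpha$, $r$ and $p$.

\medskip\noindent\textbf{Part (i).}
The points $0$ and $\sigma_j\one_j$, $j\le2^n$, are $(n+1)^{-\alpha}$-separated. So (a) holds, and Theorem \ref{thm:main} gives the lower bound. Since $\alpha r\le1$, we have $t^{-\alpha r}\min\{k,t\}\le k^{1-\alpha r}$ for all $t\ge1$. Proposition \ref{prop:simplex} therefore gives the error $Ck^{-\beta}$ with size $e^{Ck}$. Take $k=\lceil(C/\epsilon)^{1/\beta}\rceil$.

\medskip\noindent\textbf{The sets for parts (ii) and (iii).}
Let $\cX=c_0$ in (ii). In (iii) let $\cX=\ell^p$, for an integer $p>r/\delta$. We set
\[
K=\Big\{\sum_{l\ge1}2^{-\alpha l}x^{(l)}\;:\;x^{(l)}\in V_l\Big\},
\]
where the blocks $V_l$ occupy disjoint finite sets of coordinates. With $n=2^l$, the block $V_l$ is of one of two kinds.
\begin{itemize}
\item A \emph{round} block is the unit ball of $\cX$ on $2n$ coordinates.
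\item A \emph{thin} block is, in (ii), the standard simplex on $2^n$ coordinates. In (iii) it is the unit ball of $\ell^1$ on $n^p$ coordinates.
\end{itemize}
All blocks contain zero and lie in the unit ball of $\cX$. Thus $K$ is compact and convex, and it contains each $2^{-\alpha l}V_l$.

Coordinate projections are contractions, so the entropy numbers and widths of a block may be computed in its own coordinate space. A round block has $e_n\ge1/2$ by volume comparison, and $d_n=1$ by Riesz's lemma. A thin block in (ii) has $e_n\ge1/2$, by counting vertices. For (iii) we use Gluskin's theorem \cite{Gluskin}: for $2\le p<\infty$ and $n\le N/2$, the unit ball of $\ell^1_N$ has
\[
d_n\ge c_p\min\{1,N^{1/p}n^{-1/2}\}\quad\text{in }\ell^p_N.
\]
With $N=n^p$ this gives $d_n\ge c_p$. By monotonicity in $n$, the set $K$ satisfies (a) in part (ii) and (b) in part (iii), however the kinds are assigned.

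Let $\Lambda=\lceil(\alpha+1)r/\alpha\rceil$. Declare $V_l$ thin if $l_i\le l\le\Lambda l_i$ for some $i$, and round otherwise. Here $l_1=1$, and $l_{i+1}>\Lambda l_i$ is chosen so large that the blocks with $l\le\Lambda l_i$ occupy at most $2^{l_{i+1}}$ coordinates.

Fix a large $i$ and put $m=2^{l_i}$. Split $u\in K$ as $u=y+x+z$, according to the ranges $l<l_i$, $l_i\le l\le\Lambda l_i$ and $l>\Lambda l_i$. Then $y$ lies in a fixed coordinate space of dimension at most $3m$, and
\begin{equation}
\label{eq:split}
\|y\|\le C,\qquad\|x\|_1\le Cm^{-\alpha},\qquad\|z\|\le Cm^{-(\alpha+1)r}.
\end{equation}
Let $F\in\cB^r(\cX)$. Dropping $z$ changes $F$ by at most $Cm^{-(\alpha+1)r}$, so it suffices to approximate $F(y+x)$.

\medskip\noindent\textbf{Part (ii).}
The possible values of $y$ have an $m^{-\beta}$-net $\{y_s\}$ with at most $\exp(Cm\log m)$ points. By \eqref{eq:split}, $x$ lies in a finite-dimensional simplex $\Delta_\sigma$ with constant weights $\sigma_j=Cm^{-\alpha}\le1$. Proposition \ref{prop:simplex} with $k=m$ gives networks $\Psi_s$ of size $e^{Cm}$ such that
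\[
|F(y_s+x)-\Psi_s(x)|\le Cm^{-\alpha r}m^{1-r}+Ce^{-m}\le Cm^{-\beta}.
\]
Define $\cS(u)=\min_s\big(\Psi_s(x)+\|y-y_s\|_\infty\big)$. As $F$ is $1$-Lipschitz, every term is at least $F(y+x)-Cm^{-\beta}$. The term of the nearest $y_s$ is at most $F(y+x)+Cm^{-\beta}$. By (N1),
\[
\cC_r(K,Cm^{-\beta})\le\exp(Cm\log m),
\]
which is the claim along the sequence $m=2^{l_i}$.

\medskip\noindent\textbf{Part (iii).}
Now $w=y+x$ lies in a coordinate space of dimension $N\le m^C$. Put $\rho=m^{-\alpha-1+1/p}$. After the $m$ largest entries of $x$ are removed, the remainder has maximum norm at most $Cm^{-\alpha-1}$, by \eqref{eq:split}. Hence its $\ell^p$ norm is at most $C\rho$. So $w$ is within $C\rho$ of a vector of bounded norm with at most $4m$ non-zero entries. The possible values of $w$ therefore have a $C\rho$-net $\{w_s\}$ in this coordinate space, with at most $(CN/\rho)^{4m}\le\exp(Cm\log m)$ points.

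Let $P_s$ be the Taylor polynomial of $F$ of degree $r-1$ at $w_s$. Since $|F(w)-P_s(w)|\le\|w-w_s\|_p^r$, we have
\[
F(w)\le\min_s\big(P_s(w)+\|w-w_s\|_p^r\big)\le F(w)+C\rho^r.
\]
Each $P_s$ is a sum of at most $(N+1)^r$ monomials in $w-w_s$, of degree less than $r$ and with bounded coefficients. The norm term is built from sums and the H\"older functions $|t|^p$ and $t_+^{r/p}$ on bounded intervals. By (N1) and (N2), each expression in the minimum is approximated to accuracy $\rho^r$ by a network of size $m^C$. Hence
\[
\cC_r\big(K,Cm^{-(\alpha+1)r+r/p}\big)\le\exp(Cm\log m).
\]
Since $r/p<\delta$, this gives the claim for all large $m=2^{l_i}$. \qed

\end{document}
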